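# A Short Proof of LipSDP for GroupSort and Householder Activations via Folding

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite programming (SDP) is a standard way to certify Lipschitz bounds for neural networks. Pauli et al. (2024a) extended the LipSDP certificate to GroupSort, MaxMin, and Householder activations. Their proof treats sorting and reflection separately. For each, it establishes three quadratic equalities and then invokes the 1-Lipschitz property of the activation. We prove their main theorem, with all of its multipliers, by one argument that needs neither the equalities nor the Lipschitz property. Both activations are compositions of folds along hyperplanes. The quadratic form in the certificate vanishes before the first fold, and no fold can decrease it, because each fold acts along an eigenvector of the form. The only scalar inequality needed is $st\le|st|$.

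## 1 Introduction

A Lipschitz bound limits how far the output of a neural network can move when its input is perturbed. LipSDP (Fazlyab et al., 2019) computes such bounds for slope-restricted activations using the quadratic constraints of robust control (Megretski & Rantzer, 1997). GroupSort (Anil et al., 2019) and Householder activations (Singla et al., 2022) are not slope-restricted. Pauli et al. (2024a) found quadratic constraints for them and obtained an SDP certificate for the $\ell_2\to\ell_2$ Lipschitz constant. This certificate is their Theorem 1 and the subject of this paper.

Two later works are closely related. Pauli et al. (2024b) give a layer-by-layer analysis of general architectures. For GroupSort, they import the original constraint with two of its three multiplier matrices set to zero. Vahedi Noori et al. (2024) characterize all quadratic constraints for repeated ReLU by copositivity conditions and adapt the construction to MaxMin and Householder activations. For the full theorem, we know of no earlier proof simpler than the original one.

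Our proof builds on known descriptions of the activations. Anil et al. (2019) observe that MaxMin layers can implement bubble sort and, through the absolute value, fold space along a hyperplane; see also Montúfar et al. (2014). Singla et al. (2022) identify MaxMin as a Householder activation. The idea of following two vectors through successive exchanges is classical in the study of rearrangements (Hardy et al., 1934, Chapter X) and sorting networks (Knuth, 1998, Section 5.3.4). Our contribution is the observation that *the normal of every fold gives an eigenvector of the full multiplier matrix*. One exchange argument then proves the entire quadratic constraint for both activations. No result from the literature is assumed in the proof.

**Notation.** We write $I_n$ for the identity matrix, $\mathbf 1_n$ for the vector of ones, and $e_j$ for a standard basis vector whose dimension is given by the context. The symbol $\otimes$ is the Kronecker product, and $\mathbb R^N_+$ is the nonnegative orthant. Diagonal and block-diagonal matrices are written with $\operatorname{diag}$ and $\operatorname{blkdiag}$. A tuple of vectors, such as $(u,w)$, means the column obtained by stacking them.

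## 2 Preliminaries

### 2.1 GroupSort and Householder activations

Both activations split a vector in $\mathbb R^n$ into $N=n/n_g$ consecutive groups of size $n_g$ and act on each group separately. GroupSort puts the entries of each group in ascending order, and MaxMin is the case $n_g=2$. The Householder activation with unit vector $v\in\mathbb R^{n_g}$ maps a group $x$ to itself if $v^\top x>0$, and to $(I_{n_g}-2vv^\top)x$ otherwise.

### 2.2 The SDP condition: A brief review

Consider the network

$$
x^0=x,\qquad x^i=\phi(W_ix^{i-1}+b_i)\quad(i=1,\dots,l-1),\qquad f_\theta(x)=W_lx^{l-1}+b_l, \tag{1}
$$

where $W_i\in\mathbb R^{n_i\times n_{i-1}}$, $b_i\in\mathbb R^{n_i}$, and every hidden width is a multiple of $n_g$. It has $n=n_1+\dots+n_{l-1}$ hidden units in $N=n/n_g$ groups.

Let $E=\mathbf 1_{n_g}\mathbf 1_{n_g}^\top$ for GroupSort and $E=I_{n_g}-vv^\top$ for Householder. Given $\lambda\in\mathbb R_+^N$ and $\gamma,\nu,\tau\in\mathbb R^N$, the multipliers of Pauli et al. (2024a) are

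$$
T=\operatorname{diag}(\lambda)\otimes I_{n_g}+\operatorname{diag}(\gamma)\otimes E,\qquad
P=\operatorname{diag}(\nu)\otimes E,\qquad
S=\operatorname{diag}(\tau)\otimes E. \tag{2}
$$

They define a symmetric matrix and a quadratic form,

$$
X=\begin{bmatrix}T-2S&P+S\\ P+S&-T-2P\end{bmatrix},\qquad
q(u,w)=\begin{bmatrix}u\\ w\end{bmatrix}^\top X\begin{bmatrix}u\\ w\end{bmatrix}. \tag{3}
$$

Let $A=\begin{bmatrix}\operatorname{blkdiag}(W_1,\dots,W_{l-1})&0\end{bmatrix}$ and $B=\begin{bmatrix}0&I_n\end{bmatrix}$, both of size $n\times(n_0+n)$. The SDP condition is

$$
M:=\begin{bmatrix}A\\ B\end{bmatrix}^\top X\begin{bmatrix}A\\ B\end{bmatrix}
+\operatorname{blkdiag}\big(-\rho I_{n_0},0,\dots,0,W_l^\top W_l\big)\preceq0. \tag{4}
$$

## 3 Motivation and Problem Statement

**Motivating example.** A tempting simplification is to set $S=P=0$. Then $M$ is block diagonal, and the network can be analyzed one layer at a time. Pauli et al. (2024a) report no loss from this choice in their feedforward experiments. In general, however, it gives a strictly weaker theorem.

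Take a MaxMin network with $l=2$, $W_1=\mathbf 1_4$, and $W_2=\begin{bmatrix}1&1&-1&-1\end{bmatrix}$. For $z=(\xi,w)\in\mathbb R\times\mathbb R^4$, put $d_1=w_1+w_2-2\xi$ and $d_2=w_3+w_4-2\xi$. The choice $\lambda=\gamma=0$, $\nu=\tau=\mathbf 1_2$ gives

$$
z^\top Mz=-2d_1^2-2d_2^2-\rho\xi^2+(d_1-d_2)^2=-(d_1+d_2)^2-\rho\xi^2,
$$

so (4) is feasible for every $\rho>0$. Now let $S=P=0$ and take $z=(1,W_2^\top)$. The vectors $\mathbf 1_4$ and $W_2^\top$ differ only in the sign of the second group, and $T$ is block diagonal. Hence $q(\mathbf 1_4,W_2^\top)=0$ and $z^\top Mz=16-\rho$, which forces $\rho\ge16$.

**Problem statement.** We therefore want a direct proof that (4) implies a Lipschitz bound with all four multiplier vectors present, for both activations and every group size.

## 4 Main Results: One Argument for GroupSort and Householder Activations

We first state the quadratic constraint and then the Lipschitz bound. The complete proofs are in Appendix A.

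### 4.1 Quadratic constraints from folding

For a unit vector $a$, the *fold* with normal $a$ is the map

$$
F_a(x)=x+\big(|a^\top x|-a^\top x\big)\,a. \tag{5}
$$

It replaces the coordinate of $x$ along $a$ by its absolute value and leaves the component orthogonal to $a$ unchanged. Folds give a single proof of the following statement, which combines Lemmas 1 and 2 of Pauli et al. (2024a).

**Lemma 1.** *Let $\phi:\mathbb R^n\to\mathbb R^n$ be a GroupSort or Householder activation with $N$ groups of size $n_g$. For any $\lambda\in\mathbb R^N_+$ and $\gamma,\nu,\tau\in\mathbb R^N$, the form defined by (2) and (3) satisfies*

$$
q\big(x-y,\ \phi(x)-\phi(y)\big)\ge0\qquad\text{for all }x,y\in\mathbb R^n.
$$

**Proof idea.** Start from $q(x-y,x-y)=0$. Keep the first argument fixed, and in the second move $x,y$ to $\phi(x),\phi(y)$ one fold at a time. Each fold can only shrink a coordinate along an eigenvector of $X$ with nonpositive eigenvalue, so $q$ never decreases.

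### 4.2 $\ell_2\to\ell_2$ Lipschitz bounds

Lemma 1 yields Theorem 1 of Pauli et al. (2024a), with the same hypotheses and the same constant.

**Theorem 1.** *Let $\phi$ in the network (1) be GroupSort or Householder with group size $n_g$. Suppose that (4) holds for some $\rho>0$, $\lambda\in\mathbb R^N_+$, and $\gamma,\nu,\tau\in\mathbb R^N$. Then*

$$
\|f_\theta(x)-f_\theta(y)\|_2\le\sqrt\rho\,\|x-y\|_2\qquad\text{for all }x,y\in\mathbb R^{n_0}.
$$

**Comparison with the original proof.** The passage from Lemma 1 to Theorem 1 is the standard step of Fazlyab et al. (2019) and is common to both proofs. The saving lies in the quadratic constraint, where three parts of the original argument disappear.

- *Separate proofs for the two activations.* Once the folds are listed, our argument does not distinguish sorting from reflection.
- *The quadratic equalities.* The original proof cancels $\gamma$, $\nu$, and $\tau$ using three equalities per activation. For Householder, each equality is checked in three cases. Here these multipliers vanish in one matrix-vector product.
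- *The 1-Lipschitz property.* The original proof takes it as known for GroupSort and infers it from the orthogonality of the linear pieces for Householder. Shortening the equalities would leave this step to be proved. We never use the property, and recover it as the case $\lambda=\mathbf 1_N$, $\gamma=\nu=\tau=0$ of Lemma 1.

### 4.3 Further generalizations

**Other norms and architectures.** The $\ell_\infty$ and residual-network certificates of Pauli et al. (2024a, Theorems 2–4) use the activation only through its quadratic constraint. Lemma 1 can be substituted into their proofs without further change.

**Other activations.** The proof of Lemma 1 applies to any finite composition of folds $F_a$ and any symmetric $X$ whose four blocks sum to zero, provided that each $(0,a)$ is an eigenvector of $X$ with nonpositive eigenvalue. It thus covers descending sorts and arbitrary comparator networks within each group. If $E$ is chosen group by group, it also covers unequal group sizes and a different Householder vector in each group.

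## 5 Conclusion

We gave a self-contained proof of the LipSDP certificate for GroupSort and Householder networks. It rests on two properties of the multiplier matrix: its blocks sum to zero, and each fold normal gives an eigenvector with nonpositive eigenvalue. The SDP itself, and hence its accuracy and cost, is that of Pauli et al. (2024a).

## A Technical Proofs of Main Results

### A.1 Proof of Lemma 1

*The activation is a composition of folds.* On one group, the Householder activation is $F_r$ with $r=v$. For GroupSort, the fold with normal $r=(e_{k+1}-e_k)/\sqrt2$ puts entries $k$ and $k+1$ in ascending order. A sweep through $k=1,\dots,n_g-1$ carries a largest entry to the last position, where it stays, so $n_g-1$ sweeps sort every input. In both cases $Er=0$. Treating the groups in turn, we write $\phi$ as a finite composition, independent of the input, of folds $F_a$ with

$$
a=e_j\otimes r,\qquad \|r\|_2=1,\qquad Er=0.
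$$

For such a normal, (2) gives $Ta=\lambda_ja$ and $Pa=Sa=0$. Therefore

$$
X\begin{bmatrix}0\\ a\end{bmatrix}=-\lambda_j\begin{bmatrix}0\\ a\end{bmatrix}.
$$

*No fold decreases $q$.* Fix $u=x-y$. The four blocks of $X$ sum to zero, so $q(u,x-y)=0$. Apply the folds one at a time to both $x$ and $y$, keeping $u$ fixed. Let $x',y'$ be the current points and $F_a$ the next fold, and put $s=a^\top x'$ and $t=a^\top y'$.

By (5), the fold changes the vector $(u,x'-y')$ only in its coordinate along the unit eigenvector $(0,a)$. This coordinate goes from $s-t$ to $|s|-|t|$. Since $X$ is symmetric, the coordinate enters $q$ only through its square, with coefficient $-\lambda_j$. Hence

$$
\begin{aligned}
q\big(u,F_a(x')-F_a(y')\big)-q(u,x'-y')
&=\lambda_j\big[(s-t)^2-(|s|-|t|)^2\big]\\
&=2\lambda_j\big(|st|-st\big)\ \ge\ 0.
\end{aligned}
$$

After the last fold the two points are $\phi(x)$ and $\phi(y)$, so $q(u,\phi(x)-\phi(y))\ge0$. ∎

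### A.2 Proof of Theorem 1

Let $\mathbf x=(x^0,\dots,x^{l-1})$ and $\mathbf y=(y^0,\dots,y^{l-1})$ be the states of (1) for the inputs $x$ and $y$. Put $z=\mathbf x-\mathbf y$ and $b=(b_1,\dots,b_{l-1})$. With $\phi$ acting on all $N$ groups, (1) gives $B\mathbf x=\phi(A\mathbf x+b)$ and $B\mathbf y=\phi(A\mathbf y+b)$. Lemma 1 at the points $A\mathbf x+b$ and $A\mathbf y+b$ therefore gives $q(Az,Bz)\ge0$. By (4),

$$
\|f_\theta(x)-f_\theta(y)\|_2^2-\rho\|x-y\|_2^2=z^\top Mz-q(Az,Bz)\le0.\qquad∎
$$
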